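# On Left Continuous Aggregators and Dynamic Programming under Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract**

For deterministic programs with a monotone aggregator, Bich, Drugeon and Morhaim proved an existence, uniqueness and computation theorem for the Bellman equation under transversality and weak continuity. We show that left continuity in the future payoff can replace weak continuity, and that the theorem then holds under uncertainty, without compactness or contraction. Borel models with a Kreps–Porteus certainty equivalent are covered. Uniqueness holds among all functions, measurable or not, of an order interval whose upper end is upper semianalytic. For left continuous aggregators with a monotone convergence property, we also give a necessary and sufficient condition for uniqueness in an invariant interval with upper semianalytic ends.

**Keywords:** Bellman Equation, Temporal Aggregators, Recursive Utility, Transversality.
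**JEL Classification:** C61, D81, D90.

## 1. Introduction

The Bellman equation characterizes the value of an infinite horizon program only if that value can be told apart from its other solutions. With recursive preferences, the current payoff is a function $A(z,s)$, called an aggregator, of the current action $z$ and of the future payoff $s$. No discount factor need be available, and the identification must rest on other grounds.

For deterministic programs, Bich, Drugeon and Morhaim [5, Theorem 4.2] give a general answer, which links the additive theory of Kamihigashi [10] to the biconvergence of Streufert [21] (see also Yao [24]). They consider an interval of functions $[\underline v,\overline v]$ and make two assumptions. The first is transversality. The second, weak continuity, asks that an auxiliary optimal value react continuously to perturbations made at all dates simultaneously. It is hard to test, and it can fail even for an aggregator that is affine in the future payoff (Example 4.1).

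Under uncertainty, three routes have been followed. The first uses a contraction, or a quantitative substitute. It includes Rincón-Zapatero [18] and Peng, Stachurski and Yeh [17], whose discount condition is uniform over policies. It also includes Jaśkiewicz and Nowak [9], who obtain uniqueness among upper semianalytic functions for the CES aggregator with bounded utilities. The second route is topological and goes back to Ozaki and Streufert [15]. Under compactness and continuity assumptions, Bloise, Le Van and Vailakis [7] trace the multiplicity of solutions to the multiplicity of recursive utilities. The third route relies on the stability of policies, as in Bertsekas [3]. Along it, Peng, Stachurski and Yang [16] prove uniqueness when stationary policies are globally stable and greedy policies always exist.

This paper needs no contraction, no compactness, no continuity in states or actions, and no greedy policy. Its contribution is threefold.

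First, Theorem 4.2 extends the theorem of [5] to every left continuous monotone aggregator, and to Borel models of uncertainty. In particular, weak continuity is superfluous for continuous aggregators. Left continuity is sharp: any left jump produces two solutions, despite transversality, once suitable Lipschitz actions are added (Proposition 4.1).

Second, measurability of the solution is a conclusion. Measurable functions do not form a complete lattice, so Tarski's theorem gives no information on this point. Theorem 4.1 shows that the greatest subsolution below an upper semianalytic function is upper semianalytic, for any monotone Borel aggregator.

Third, for left continuous aggregators with a monotone convergence property, Theorem 4.3 identifies the two extreme solutions in an invariant interval as optimal values. This replaces transversality by a necessary and sufficient condition. The closest earlier work is [7], whose conclusion is obtained here without compactness. For the necessity of terminal conditions in additive deterministic problems, see [23].

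Several tools are borrowed. Promised payoffs come from Spear and Srivastava [19] and Abreu, Pearce and Stacchetti [1]. We use them to choose each tolerance after the earlier actions are known, in place of the Lipschitz bounds of [4, Chapter 5] and the weak continuity of [5]. The semianalytic framework is that of [6] and [4]. The diagonal argument behind Theorem 4.1 is due to Moschovakis [14, 7C.8], whose theorem was applied to gambling by Dubins, Maitra, Purves and Sudderth [8]. The computation of a least fixed point by iteration follows Kamihigashi, Reffett and Yao [11].

Section 2 presents the primitives and Section 3 the optimization programs. Section 4 contains the results, whose proofs are gathered in the appendices.

## 2. Aggregators and certainty equivalents

### 2.1 Aggregators

Write $\overline{\mathbf R}=[-\infty,+\infty]$. The notation $a\prec b$ means that $a<b$ or $a=-\infty$. Relations between functions are pointwise.

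**Definition 2.1.** An *aggregator* on a set $Z$ of actions is a map $A:Z\times\overline{\mathbf R}\to\overline{\mathbf R}$.

The first assumption below is always in force. The second is made only when stated.

**Assumption IM.** [Increasing Monotonicity] Each map $A(z,\cdot)$ is non-decreasing.

**Assumption LC.** [Left Continuity] $A(z,s)=\sup_{s'<s}A(z,s')$ for all $z\in Z$ and $s\in\,]-\infty,+\infty]$.

No uniformity in $z$ or $s$ is involved. The case $s=+\infty$ is part of the standing Boundary assumption of [5].

### 2.2 The two frameworks

Let $X$ be a set of states and $Y$ a set of *prospects*. In state $x$, the agent takes a decision $d=(y,z)$ in a nonempty set $D(x)\subset Y\times Z$, and the prospect $y$ governs the next state. Let $V$ be the set of all functions from $X$ to $\overline{\mathbf R}$. An interval $[\underline v,\overline v]$ always means the full order interval in $V$.

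Unless otherwise stated, the results hold in each of two frameworks.

- In the *plain framework*, $X$, $Y$, $Z$ and $D$ are arbitrary. Every map is called *measurable*, and every $\overline{\mathbf R}$-valued function is called *admissible*.
- In the *Borel framework*, $X$, $Y$ and $Z$ are standard Borel spaces, the graph of $D$ is analytic, and $A$ is Borel. *Measurable* means universally measurable. *Admissible* means upper semianalytic, that is, $\{v>c\}$ is analytic for every real $c$.

Borel functions are admissible, and admissible functions are measurable.

### 2.3 Certainty equivalents

**Definition 2.2.** A *certainty equivalent* assigns to each $v\in V$ a function $Mv:Y\to\overline{\mathbf R}$, with the following properties.

**M1** If $u\le v$, then $Mu\le Mv$.

**M2** For every admissible $v$, there are admissible functions $v_k\prec v$, $k\ge1$, with $\sup_k Mv_k=Mv$.

**M3** (Borel framework only.) If $P$ is a standard Borel space and $u:P\times X\to\overline{\mathbf R}$ is admissible, respectively measurable, then so is $(p,y)\mapsto M[u(p,\cdot)](y)$.

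**Example 2.1.** (Deterministic models) Take $Y=X$ and $Mv=v$. The model of [5] is the plain framework with $D(x)=\{(y,z):y\in\Gamma(x),\ z\in\Omega(x,y)\}$.

**Example 2.2.** (Kreps–Porteus certainty equivalents [13]) Let $q(\cdot|y)$ be a probability on $X$. We take $q$ to be a Borel kernel in the Borel framework, and to have countable supports in the plain one. Put

$$Ev(y)=\inf\Big\{\int u\,dq(\cdot|y): u\ge v,\ u\text{ measurable}\Big\},$$

where an integral equals $-\infty$ if the negative part is not integrable. For measurable $v$ this is the usual expectation, and any other monotone extension to $V$ would serve equally well.

Let $\phi:I\to J$ be an increasing homeomorphism between nondegenerate closed intervals of $\overline{\mathbf R}$, with inverse $\phi^{-1}:J\to I$. Extend $\phi$ continuously to $\overline{\mathbf R}$ by constants, and set

$$Mv=\phi^{-1}\big(E(\phi\circ v)\big).$$

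This covers expected utility, the entropic certainty equivalent, and the power means of Epstein–Zin preferences.

**Proposition 2.1.** *The operators of Examples 2.1 and 2.2 are certainty equivalents.*

A certainty equivalent is now fixed. For $d=(y,z)$ we write $H(d,v)=A(z,Mv(y))$.

## 3. Optimization programs

### 3.1 Plans and payoffs

A *decision rule* is a measurable map $\sigma:X\to Y\times Z$ with $\sigma(x)\in D(x)$ for all $x$. Such rules exist (Lemma B.1).

A *plan* $\pi$ consists of an initial state $x_0$, a decision $\pi_0\in D(x_0)$, and measurable maps $\pi_t:X^t\to Y\times Z$, $t\geq1$, such that $\pi_t(x_1,\dots,x_t)\in D(x_t)$. Let $\Pi(x_0)$ be the set of plans starting at $x_0$, and $\Pi$ the set of all plans.

After a history $h=(x_1,\dots,x_t)$, the continuation $\pi^h\in\Pi(x_t)$ is given by $\pi^h_n=\pi_{t+n}(h,\cdot)$. For a terminal valuation $f\in V$, define

$$A^0(\pi,f)=f(x_0),\qquad A^{n+1}(\pi,f)=H\big(\pi_0,\ x\mapsto A^n(\pi^x,f)\big).$$

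In Example 2.1, each plan generates a feasible path, every feasible path is so generated, and $A^n(\pi,f)=A(z_0,A(z_1,\dots,A(z_{n-1},f(x_n))\cdots))$.

**Definition 3.1.** The *lower* and *upper payoffs* of a plan are $\underline w(\pi)=\liminf_n A^n(\pi,0)$ and $\overline w(\pi)=\limsup_n A^n(\pi,0)$. The corresponding value functions are

$$\underline v^*(x)=\sup_{\pi\in\Pi(x)}\underline w(\pi),\qquad \overline v^*(x)=\sup_{\pi\in\Pi(x)}\overline w(\pi).$$

**Definition 3.2.** A function $U:\Pi\to\overline{\mathbf R}$ is a *recursive payoff* if $U(\pi)=H(\pi_0,x\mapsto U(\pi^x))$ for every plan. It is *dominated* by $v\in V$ if $U(\pi)\le v(x)$ whenever $\pi\in\Pi(x)$.

### 3.2 Transversality

**Definition 3.3.** A pair $(f_1,f_2)\in V^2$ satisfies *Transversality* if, for every plan $\pi$:

**T1** $\liminf_n A^n(\pi,f_1)\ge\underline w(\pi)$ and $\limsup_n A^n(\pi,f_1)\ge\overline w(\pi)$.

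**T2** $\inf_{n\ge1}A^n(\pi,f_2)\le\underline w(\pi)$.

**Remark 3.1.** In deterministic models, these conditions follow from those of [5, Definition 3.1]. For any $\eta>0$ and all large $n$, the latter give $A^n(\pi,f_2)\le A^n(\pi,0)+\eta$. They also give $A^n(\pi,f_1)\ge A^n(\pi,0)-\eta$ when $\overline w(\pi)>-\infty$. When $\overline w(\pi)=-\infty$, T1 is void.

## 4. Dynamic programming

**Definition 4.1.** The *Bellman operator* $B:V\to V$ is $Bv(x)=\sup_{d\in D(x)}H(d,v)$. A function $v$ is a *subsolution* if $v\le Bv$, and a *supersolution* if $Bv\le v$.

The operator $B$ is non-decreasing, and induction on $n$ gives

$$A^n(\pi,f)\le B^nf(x)\qquad\text{for all }f\in V,\ \pi\in\Pi(x).\tag{4.1}$$

### 4.1 Measurability of the greatest subsolution

An arbitrary subsolution is of no direct use for building a plan, since nearly maximizing decisions may not be selectable in a measurable way. The following result, which needs no continuity of $A$, removes this obstacle.

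**Theorem 4.1.** *Let $\overline v$ be admissible. Among all subsolutions $u\in V$ with $u\le\overline v$, there is a greatest one, and it is admissible. If $B\overline v\le\overline v$, it is a fixed point of $B$.*

### 4.2 Existence, uniqueness and computation under left continuity or weak continuity

#### 4.2.1 Weak continuity versus left continuity

We first restate the condition of [5] for plans. For a sequence $\varepsilon=(\varepsilon_1,\varepsilon_2,\dots)$ in $[0,1]$, let $S\varepsilon=(\varepsilon_2,\varepsilon_3,\dots)$ and

$$A^1_\varepsilon(\pi,f)=H(\pi_0,f),\qquad A^{n+1}_\varepsilon(\pi,f)=H\big(\pi_0,\ x\mapsto A^n_{S\varepsilon}(\pi^x,f)+\varepsilon_1\big).$$

Put $F_\varepsilon(x)=\sup_{\pi\in\Pi(x)}\inf_{n\ge1}A^n_\varepsilon(\pi,\overline v)$.

**Assumption WC.** [Weak Continuity at $\overline v$] One has $\overline v<+\infty$ and $\inf_\varepsilon F_\varepsilon(x)=F_0(x)$ for every $x$, the infimum being over sequences in $]0,1]$.

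In [5, Definition 4.2], $\varepsilon\mapsto F_\varepsilon(x)$ is required to be upper semicontinuous at $0$, for a topology in which every neighborhood of $0$ contains a positive sequence. That requirement implies the equality above.

**Example 4.1.** (An affine aggregator that is not weakly continuous) In the spirit of Barro and Becker [2], a parent with wealth $x\ge0$ consumes $c\in[0,x]$ and leaves $y=(x-c)/m$ to each of $m\in\{1,2,\dots\}$ heirs. The model is deterministic, with

$$A((c,m),s)=R(c)+\beta ms,\qquad 0\le R(c)\le c,\quad 0<\beta<1.$$

Take $\underline v=0$ and $\overline v(x)=\kappa x$, where $\kappa>1/\beta$. Then $B\underline v\ge\underline v$ and $B\overline v\le\overline v$. Transversality holds because

$$0\le A^n(\pi,\overline v)-A^n(\pi,0)\le\beta^n\kappa x_0.$$

The function $x\mapsto x$ is a supersolution, so $A^n(\pi,0)\le x_0$ and $F_0(x)\le x$.

Now let $\varepsilon$ be positive and take $c_0=0$. Then $A^1_\varepsilon(\pi,\overline v)=\beta\kappa x_0$, and $A^n_\varepsilon(\pi,\overline v)\ge\beta m_0\varepsilon_1$ for $n\ge2$. Choosing $m_0$ large gives $F_\varepsilon(x)\ge\beta\kappa x>x$ for $x>0$. Thus WC fails, whereas LC holds.

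In this example the tolerance $\varepsilon_1$ is fixed before the action that magnifies it. The next lemma reverses this order. One can read $c_t(h)$ as the payoff promised after the history $h$.

**Lemma 4.1.** *Assume LC. Let $(g_t)_{t\ge0}$ be admissible functions with $g_t\le Bg_{t+1}$, and let $c_0<g_0(x_0)$. There are a plan $\pi\in\Pi(x_0)$ and measurable functions $c_t:X^t\to\overline{\mathbf R}$, $t\geq1$, such that for all $t\ge0$ and $h\in X^t$,*

$$c_t(h)\le H\big(\pi_t(h),c_{t+1}(h,\cdot)\big),\qquad c_{t+1}(h,\cdot)\prec g_{t+1}.\tag{4.2}$$

*In particular, $A^n(\pi,g_n)\ge c_0$ for every $n$.*

#### 4.2.2 The main result

**Theorem 4.2.** *Let $\underline v\le\overline v$ be a pair in $V$ satisfying Transversality, with $\overline v$ admissible. Assume either LC, or WC at $\overline v$.*

1. *[Comparison] Every subsolution $u\le\overline v$ and every supersolution $u'\ge\underline v$ satisfy $u\le\underline v^*\le\overline v^*\le u'$.*
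2. *[Existence] $B$ has a fixed point in $[\underline v,\overline v]$ if and only if this interval contains a subsolution and a supersolution. This is so when $B\underline v\ge\underline v$ and $B\overline v\le\overline v$.*
3. *Let $v\in[\underline v,\overline v]$ be any fixed point of $B$.*

   *a. [Uniqueness] $v$ is admissible and $v=\underline v^*=\overline v^*$.*

   *b. [Computation] If $f\le v$ satisfies T1, then $B^nf$ converges pointwise to $v$.*

Theorem 4.2 of [5] is contained in the deterministic case with WC, where its upper limit of $B^nf$ now becomes a limit. Under LC, the function $\overline v$ may take the value $+\infty$. The theorem does not assert that an optimal plan exists.

#### 4.2.3 On the role of left continuity

By Theorem 4.2, transversality implies uniqueness for a left continuous aggregator, whatever continuous actions are added and whatever the constraints. No other aggregator has this property.

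**Proposition 4.1.** *Suppose that $A$ violates LC. One can add countably many actions $k$ to $Z$, each $A(k,\cdot)$ being non-decreasing, bounded, continuous and Lipschitz on $\mathbf R$, and build a deterministic model with two states in which every pair of functions satisfies Transversality and $B$ has two distinct fixed points $v\le v'$.*

Such failures are nevertheless exceptional along a family of uniform subsidies.

**Proposition 4.2.** *Let $\Lambda\subset\mathbf R$ be an open interval, and let $\underline v\le\overline v<+\infty$, with $\overline v$ admissible. Suppose that this pair satisfies Transversality for each aggregator $A+\lambda$, $\lambda\in\Lambda$. No continuity is assumed. Fix $x\in X$. Then, for all but countably many $\lambda\in\Lambda$, every fixed point of $B+\lambda$ in $[\underline v,\overline v]$ agrees at $x$ with both value functions of $A+\lambda$.*

### 4.3 A necessary and sufficient condition for uniqueness

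We now drop Transversality. Two properties will be used separately.

**Assumption MC.** [Monotone Convergence] For every decision $d$ and every sequence of measurable functions $v_n$, one has $H(d,v_n)\to H(d,v)$:

**MC1** whenever $\underline v\le v_n\uparrow v$;

**MC2** whenever $\overline v\ge v_n\downarrow v$.

In deterministic models, MC1 follows from LC, and MC2 follows from right continuity of each $A(z,\cdot)$ on $[-\infty,+\infty[$. By the monotone convergence theorem, the same is true in Example 2.2 if $(\phi\circ\underline v)^-$, respectively $(\phi\circ\overline v)^+$, is integrable for each $q(\cdot|y)$.

**Theorem 4.3.** *Assume LC. Let $\underline v\le\overline v$ be admissible, with $B\underline v\ge\underline v$ and $B\overline v\le\overline v$. Let $v_{\min}$ and $v_{\max}$ be the least and the greatest fixed points of $B$ in $[\underline v,\overline v]$.*

1. *[Greatest solution] There is a greatest recursive payoff $\overline U$ dominated by $\overline v$, and*
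$$v_{\max}(x)=\sup_{\pi\in\Pi(x)}\overline U(\pi).$$
*Under MC2, $\overline U(\pi)=\lim_nA^n(\pi,\overline v)$.*
2. *[Least solution] Under MC1,*
$$v_{\min}(x)=\lim_nB^n\underline v(x)=\sup_{\pi\in\Pi(x)}\liminf_nA^n(\pi,\underline v).$$
3. *[Uniqueness] Under MC1, $B$ has exactly one fixed point in $[\underline v,\overline v]$ if and only if*
$$\sup_{\pi\in\Pi(x)}\overline U(\pi)=\sup_{\pi\in\Pi(x)}\liminf_nA^n(\pi,\underline v)\quad\text{for every }x.\tag{4.3}$$
*If moreover MC2 holds and $\underline v\le0\le\overline v$, that fixed point is $\underline v^*=\overline v^*$.*

Transversality restricts every plan, while (4.3) compares only two optimal values. Taking $\underline v=\overline v$ in the first assertion also shows that, under LC, every admissible solution of the Bellman equation is the value function of a recursive payoff.

**Example 4.2.** (Stationary plans do not decide uniqueness) Consider one state and the interval $[0,1]$.

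Let the two actions be to wait, with $A(z,s)=s$, and to stop, with $A(z,s)=1$. Waiting forever violates T2, and every number is a fixed point of the corresponding map. Yet (4.3) holds, and $1$ is the only solution in $[0,1]$.

Next let $A(z,s)=\max\{s-z,0\}$, with $z\in\,]0,1]$. The iterates of each $A(z,\cdot)$ converge to $0$ on $[0,1]$, but every point of $[0,1]$ solves the Bellman equation. Criteria based on stationary policies, such as that of [16], therefore do not extend to problems whose suprema are not attained. Condition (4.3) detects the failure through the plans for which $\sum_t z_t$ is small.

### 4.4 Additive aggregators and variable discounting

We work here in the Borel framework of Example 2.2. The symbol $E^\pi$ denotes expectation for the process $(x_t,y_t,z_t)$ generated by $\pi$ and $q$.

**Example 4.3.** (Additive aggregator) Let $M=E$ and $A(z,s)=R(z)+\beta s$, where $R<+\infty$ is Borel, $\beta>0$, and $-\infty+\infty=-\infty$. Then LC holds. Let $\underline v\le\overline v$ be admissible, and suppose that $R^+(z_t)$ and $\overline v^+(x_t)$ are integrable under every plan. Fubini's theorem gives $A^n(\pi,f)=A^n(\pi,0)+\beta^nE^\pi f(x_n)$ for $f=\underline v,\overline v$. Hence Theorem 4.2 applies if

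$$\liminf_n\beta^nE^\pi\underline v(x_n)\ge0\ \text{ whenever }\overline w(\pi)>-\infty,\qquad \limsup_n\beta^nE^\pi\overline v(x_n)\le0\ \text{ for all }\pi.$$

These are the conditions of Kamihigashi [10], taken in expectation.

**Corollary 4.1.** *Let $Mv=(E[(v^+)^p])^{1/p}$ with $1\le p<+\infty$, and assume LC. Suppose that for some Borel $\beta:Z\to[0,+\infty[$, with $0\cdot\infty=0$,*

$$A(z,0)\ge0,\qquad A(z,s+s')\le A(z,s)+\beta(z)s'\quad(s,s'\in[0,+\infty]).$$

*Let $\overline v\ge0$ be an admissible supersolution such that, for each plan,*

$$\lim_n E^\pi\big[\big(\beta(z_0)\cdots\beta(z_{n-1})\,\overline v(x_n)\big)^p\big]=0.\tag{4.4}$$

*Then $\underline v^*=\overline v^*$ is the only fixed point of $B$ in $[0,\overline v]$, and $B^n0$ converges to it.*

The factors $\beta(z)$ may be unbounded. In contrast with the long run discount condition of [17], the convergence in (4.4) need not be uniform over plans or states.

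**Example 4.4.** (No uniformity, after Strauch [20]) Let $X=\mathbf N\cup\{*\}$ and $A(z,s)=zs$, with $z\in\{0,1\}$. From $*$ one may move to any integer, and from $k\ge1$ one moves to $k-1$, in both cases with $z=1$. State $0$ is absorbing, with $z=0$. Corollary 4.1 applies with $\overline v=1$, and the solution is $0$. Yet $B^n\overline v(*)=1$ for all $n$. So $B$ is not globally stable on the interval, and the restriction $f\le v$ in Theorem 4.2 cannot be dropped.

## A. Proof of Proposition 2.1.

We use the following facts on standard Borel spaces.

**F1** Analytic sets include the Borel sets and are universally measurable. They are stable under countable unions, countable intersections, and images and preimages by Borel maps. Compositions of universally measurable maps are universally measurable [4, Sections 7.6–7.7].

**F2** (Jankov–von Neumann) An analytic subset of a product admits a universally measurable selection, defined on its projection [4, Proposition 7.49].

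**F3** Integrating a universally measurable, respectively upper semianalytic, function of two variables against a Borel kernel gives a function of the same kind [4, Propositions 7.46 and 7.48, with signs reversed].

By F1, a function $v$ is admissible if and only if $\{v<c\}$ is coanalytic for every real $c$. Also by F1, non-decreasing transforms and finite minima of admissible functions are admissible.

In Example 2.1, M1 and M3 are immediate, and M2 holds with $v_k=\min\{v,k\}-1/k$.

In Example 2.2, M1 is immediate and M3 follows from F3. For M2, put

$$\theta_k(s)=\min\big\{s'\in\overline{\mathbf R}:\ \phi(s')\ge\min\{\phi(s),k\}-1/k\big\}.$$

The set in braces is closed and contains $s$, and $\theta_k$ is non-decreasing. If $s=-\infty$ or $\phi(s)=-\infty$, then $\theta_k(s)=-\infty$. Otherwise the threshold is strictly below $\phi(s)$, and continuity gives $\theta_k(s)<s$.

So for admissible $v$, the functions $v_k=\theta_k\circ v$ are admissible and $v_k\prec v$. Moreover

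$$E\big(\min\{\phi\circ v,k\}\big)-1/k\le E(\phi\circ v_k)\le E(\phi\circ v).$$

At a point $y$ where $(\phi\circ v)^-$ is not integrable, all three terms are $-\infty$. At any other point, the first term tends to the last by monotone convergence. Since $\phi^{-1}$ is continuous, $Mv_k\to Mv$. QED

## B. A selection lemma

**Lemma B.1.**

(i) *In the Borel framework, if $u$ is admissible on $P\times X$, then $(p,d)\mapsto H(d,u(p,\cdot))$ and $(p,x)\mapsto B[u(p,\cdot)](x)$ are admissible.*

(ii) *For admissible $v$, there is a sequence of decision rules $\sigma_j$ with $\sup_jH(\sigma_j(x),v)=Bv(x)$ for all $x$.*

(iii) *If $g<+\infty$ is an admissible subsolution and $\eta>0$, some decision rule $\sigma^\eta$ satisfies $g(x)\le H(\sigma^\eta(x),g)+\eta$ for all $x$.*

(iv) *If $f$ is measurable and $\pi$ is a plan, then $x\mapsto A^n(\pi^x,f)$ is measurable.*

*Proof.* (i) By M3, $m(p,y)=M[u(p,\cdot)](y)$ is admissible. The set

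$$\{(p,y,s):s\le m(p,y)\}=\bigcap_{r\in\mathbf Q}\big(\{s\le r\}\cup\{m(p,y)>r\}\big),$$

where $s$ ranges over $\overline{\mathbf R}$, is therefore analytic. By IM, $A(z,m(p,y))>c$ holds exactly when $A(z,s)>c$ for some $s\le m(p,y)$. This describes the projection of an analytic set, so the first function is admissible. Intersecting with the graph of $D$ and projecting again gives the second claim.

(ii) By F2, or by the axiom of choice in the plain framework, there is a decision rule $\sigma$. For each rational $r$, apply the same principle to

$$\{(x,d):d\in D(x),\ H(d,v)>r\},$$

which is analytic in the Borel framework by (i). This gives a selection on $\{Bv>r\}$, which we extend by $\sigma$ elsewhere. These countably many rules have the required property.

(iii) Apply (ii) to $g$. Since $g(x)-\eta\prec Bg(x)$, there is a first index $j(x)$ with $H(\sigma_j(x),g)\ge g(x)-\eta$. It is measurable in $x$. Set $\sigma^\eta(x)=\sigma_{j(x)}(x)$.

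(iv) We show by induction on $n$ that $a^n_t(h)=A^n(\pi^h,f)$ is measurable on $X^t$ for every $t\ge1$. This is clear for $n=0$. Writing $\pi_t=(y_t,z_t)$, we have

$$a^{n+1}_t(h)=A\big(z_t(h),M[a^n_{t+1}(h,\cdot)](y_t(h))\big),$$

which is measurable by M3 and F1. QED

## C. Proof of Theorem 4.1.

Let $g$ be the pointwise supremum of all subsolutions $u\le\overline v$, a family which contains the constant $-\infty$. Each of them satisfies $u\le Bu\le Bg$, so $g\le Bg$. Thus $g$ is the greatest one. If $B\overline v\le\overline v$, then $Bg$ is also a subsolution below $\overline v$, whence $Bg=g$.

It remains to prove that $g$ is admissible in the Borel framework. We adapt the diagonal argument of Moschovakis [14, 7C.8]. Let $P=\{0,1\}^{\mathbf N}$, and let $\omega_1$ be the first uncountable ordinal. Two facts on a Polish space $T$ are needed.

**F4** There is a coanalytic set $\mathcal U\subset P\times T$ such that every coanalytic subset of $T$ is a section $\mathcal U_p$ [12, Theorem 26.1].

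**F5** If $C\subset T$ is coanalytic, there is a map $\rho:T\to[0,\omega_1]$ such that $C=\{\rho<\omega_1\}$ and $\{(a,b):\rho(a)<\rho(b)\}$ is coanalytic [12, Section 34.B and Theorem 34.4].

**Step 1: the diagonal set.** Give $X$ a Polish topology generating its Borel sets, and $\mathbf Q$ the discrete topology. Apply F4 to $T=P\times X\times\mathbf Q$. Then apply F5 to the coanalytic set

$$C=\{(p,x,r):(p,x,r)\in\mathcal U_p\}.$$

For $a=(p,x,r)\in T$, define $u_a\in V$ by

$$u_a(x')=\inf\{r'\in\mathbf Q:\rho(p,x',r')<\rho(a)\},\qquad\inf\emptyset=+\infty.$$

The set $\{(a,x'):u_a(x')<c\}$ is a countable union of coanalytic sets. So $(a,x')\mapsto u_a(x')$ is admissible. By Lemma B.1(i), and because $\mathbf Q$ is countable, the set

$$\big\{(p,x,r):\min\{\overline v(x),Bu_{(p,x,r)}(x)\}<r\big\}$$

is coanalytic. Hence it equals $\mathcal U_{p^*}$ for some $p^*$. The coanalytic set $G=\{(x,r):(p^*,x,r)\in C\}$ then satisfies

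$$(x,r)\in G\iff\min\{\overline v(x),Bu_{(p^*,x,r)}(x)\}<r.\tag{C.1}$$

The function $e(x)=\inf\{r:(x,r)\in G\}$ is admissible. We show that $e=g$.

**Step 2: $e\le g$.** Let $r<e(x)$ be rational. Then $(x,r)\notin G$, so $\rho(p^*,x,r)=\omega_1$ and $u_{(p^*,x,r)}=e$. By (C.1), $\min\{\overline v(x),Be(x)\}\ge r$. It follows that $e\le\overline v$ and $e\le Be$. Thus $e\le g$.

**Step 3: $g\le e$.** It suffices to prove that $g(x)<r$ for all $(x,r)\in G$. Suppose not, and choose a counterexample $(x,r)$ for which $\rho(p^*,x,r)$ is least. Every $(x',r')$ of smaller rank belongs to $G$ and satisfies $g(x')<r'$. Hence $g\le u_{(p^*,x,r)}$. By (C.1),

$$g(x)\le\min\{\overline v(x),Bg(x)\}\le\min\{\overline v(x),Bu_{(p^*,x,r)}(x)\}<r,$$

a contradiction. QED

## D. Proof of Lemma 4.1.

Suppose that a measurable $c_t$ has been constructed, with $c_t(h)\prec g_t(x_t)$ for all $h\in X^t$. This holds for $t=0$.

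Take rules $\sigma_j$ for $g_{t+1}$ from Lemma B.1(ii), and admissible functions $v_k\prec g_{t+1}$ from M2. By IM and LC, $\sup_kH(d,v_k)=H(d,g_{t+1})$ for every $d$. Therefore

$$c_t(h)\prec g_t(x_t)\le Bg_{t+1}(x_t)=\sup_{j,k}H(\sigma_j(x_t),v_k).$$

So some pair $(j,k)$ satisfies $c_t(h)\le H(\sigma_j(x_t),v_k)$. Let $(j(h),k(h))$ be the first such pair in a fixed enumeration. It is measurable in $h$, by Lemma B.1(i) and F1. Define

$$\pi_t(h)=\sigma_{j(h)}(x_t),\qquad c_{t+1}(h,x)=v_{k(h)}(x).$$

These maps are measurable and satisfy (4.2), so the construction continues.

Finally, fix $n$. We have $c_n(h)\le g_n(x_n)$ on $X^n$. By (4.2) and backward induction on $t$, $c_t(h)\le A^{n-t}(\pi^h,g_n)$ on $X^t$. The case $t=0$ is the last claim. QED

## E. Proof of Theorem 4.2.

Let $g$ be the greatest subsolution below $\overline v$. It is admissible by Theorem 4.1.

**Step 1: $g\le F_0$ under LC.** Let $c_0<g(x_0)$, and apply Lemma 4.1 with $g_t=g$ for all $t$. The resulting plan satisfies $A^n(\pi,\overline v)\ge A^n(\pi,g)\ge c_0$ for every $n$. Hence $F_0(x_0)\ge c_0$, and the claim follows.

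**Step 2: $g\le F_0$ under WC.** This is the argument of [5], carried out with measurable selections. Fix rules $\sigma^\eta$, $\eta>0$, as in Lemma B.1(iii). Given $x_0$, $\eta>0$ and a positive sequence $\varepsilon$, let $\pi$ use $\sigma^\eta$ at date $0$ and $\sigma^{\varepsilon_t}$ at each date $t\ge1$. We claim that

$$A^n_\varepsilon(\pi,\overline v)\ge g(x_0)-\eta$$

for all $n\ge1$ and all such data $(x_0,\eta,\varepsilon)$.

For $n=1$, the left side is at least $H(\pi_0,g)\ge g(x_0)-\eta$. Suppose that the claim holds for $n$. The continuation $\pi^x$ corresponds to the data $(x,\varepsilon_1,S\varepsilon)$, so $A^n_{S\varepsilon}(\pi^x,\overline v)+\varepsilon_1\ge g(x)$. Thus $A^{n+1}_\varepsilon(\pi,\overline v)\ge H(\pi_0,g)$, which proves the claim.

Letting $\eta\to0$ gives $g\le F_\varepsilon$, and WC gives $g\le F_0$.

**Step 3: comparison.** By T2, $F_0\le\underline v^*$. Every subsolution $u\le\overline v$ therefore satisfies $u\le g\le\underline v^*$.

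If $u'\ge\underline v$ is a supersolution and $\pi\in\Pi(x)$, then (4.1) gives

$$u'(x)\ge B^nu'(x)\ge A^n(\pi,\underline v).$$

By T1, $u'(x)\ge\overline w(\pi)$. Hence $u'\ge\overline v^*$. This half of the comparison uses neither LC nor WC.

**Step 4: existence.** A fixed point is both a subsolution and a supersolution. Conversely, let $u$ be a subsolution and $u'$ a supersolution in $[\underline v,\overline v]$. By Step 3, $u\le u'$. So $B$ maps the complete lattice $[u,u']$ into itself, and it has a fixed point there by Tarski's theorem [22].

**Step 5: uniqueness and computation.** A fixed point $v\in[\underline v,\overline v]$ satisfies $v\le g\le\underline v^*\le\overline v^*\le v$. This proves 3.a.

If $f\le v$, then $B^nf\le v$. If $f$ also satisfies T1, then (4.1) gives

$$\liminf_nB^nf(x)\ge\sup_{\pi\in\Pi(x)}\liminf_nA^n(\pi,f)\ge\underline v^*(x)=v(x).$$

This proves 3.b. QED

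## F. Proof of Proposition 4.1.

Choose $z$ and $s>-\infty$ at which LC fails, and real numbers $a,b$ with

$$\sup_{s'<s}A(z,s')\le a<b\le A(z,s).$$

Choose reals $s_0<s_1<\cdots$ increasing to $s$. For each new action $k\ge1$, let $A(k,\cdot)$ equal $s_0$ on $[-\infty,a]$, equal $s_k$ on $[b,+\infty]$, and be affine on $[a,b]$.

Let $X=\{1,2\}$. In state $1$ the only action is $z$, and it leads to state $2$. In state $2$ the actions are the new ones, and they lead to state $1$.

For every $c\in\overline{\mathbf R}$ we have $A(k,c)<s$, so $A(z,A(k,c))\le a$ and

$$A\big(k',A(z,A(k,c))\big)=s_0.$$

Thus $A^n(\pi,f)$ does not depend on $f$ when $n\ge4$. Every pair satisfies Transversality, in the sense of [5] as well.

Finally, $v=(A(z,s_0),s_0)$ is a fixed point because $A(z,s_0)\le a$. So is $v'=(A(z,s),s)$, because $A(z,s)\ge b$ and $\sup_ks_k=s$. QED

## G. Proof of Proposition 4.2.

Index by $\lambda$ the objects attached to $A+\lambda$. Let $g_\lambda$ be the greatest subsolution below $\overline v$, which is admissible by Theorem 4.1.

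Take $\mu>\lambda$ in $\Lambda$. Lemma B.1(iii), with $\eta=\mu-\lambda$, gives a rule $\sigma$ such that $g_\lambda(x')\le H_\mu(\sigma(x'),g_\lambda)$ for all $x'$. The plan $\pi\in\Pi(x)$ that always uses $\sigma$ then satisfies $g_\lambda(x)\le A^n_\mu(\pi,\overline v)$ for all $n$. By T2, $g_\lambda(x)\le\underline v^*_\mu(x)$.

Let $v\in[\underline v,\overline v]$ be a fixed point of $B+\lambda$. The second half of Step 3 in Appendix E now yields

$$\underline v^*_\lambda(x)\le\overline v^*_\lambda(x)\le v(x)\le g_\lambda(x)\le\inf_{\mu>\lambda}\underline v^*_\mu(x).$$

The map $\lambda\mapsto\underline v^*_\lambda(x)$ is non-decreasing, so the two extreme terms are equal outside a countable set. QED

## H. Proof of Theorem 4.3.

**Step 1: the greatest recursive payoff.** For $U:\Pi\to\overline{\mathbf R}$, put $KU(\pi)=H(\pi_0,x\mapsto U(\pi^x))$. The operator $K$ is non-decreasing. Let $U_0(\pi)=\overline v(x_0)$. Since $B\overline v\le\overline v$, we have $KU_0\le U_0$. By Tarski's theorem, $K$ has a greatest fixed point $\overline U\le U_0$, which dominates every $U\le U_0$ with $U\le KU$.

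The sequence $K^nU_0=A^n(\cdot,\overline v)$ is non-increasing and bounded below by $\overline U$. Under MC2, Lemma B.1(iv) shows that its limit is a fixed point of $K$. The limit is then $\overline U$.

**Step 2: the greatest solution.** The greatest subsolution below $\overline v$ dominates $\underline v$. By Theorem 4.1, it equals $v_{\max}$ and is admissible.

Let $W(x)=\sup_{\pi\in\Pi(x)}\overline U(\pi)$. For $\pi\in\Pi(x)$ we have $\overline U(\pi)\le H(\pi_0,W)\le BW(x)$. Thus $W$ is a subsolution below $\overline v$, and $W\le v_{\max}$. No measurability of $W$ is needed here.

Conversely, let $c_0<v_{\max}(x_0)$, and apply Lemma 4.1 with $g_t=v_{\max}$. With the resulting $\pi$ and $(c_t)$, define

$$U(\tau)=\sup\{c_t(h):t\ge0,\ h\in X^t,\ \pi^h=\tau\},\qquad\tau\in\Pi,$$

where $\sup\emptyset=-\infty$. Then $U\le U_0$. If $\pi^h=\tau$, then $\pi^{(h,x)}=\tau^x$, so (4.2) gives

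$$c_t(h)\le H(\tau_0,c_{t+1}(h,\cdot))\le KU(\tau).$$

Hence $U\le KU$, and $\overline U(\pi)\ge U(\pi)\ge c_0$. This proves that $W=v_{\max}$.

**Step 3: the least solution.** The functions $B^n\underline v$ are admissible by Lemma B.1(i), and they increase to some $\ell\le v_{\min}$. By MC1,

$$B\ell(x)=\sup_{d\in D(x)}\sup_nH(d,B^n\underline v)=\ell(x).$$

So $\ell=v_{\min}$. By (4.1), $\liminf_nA^n(\pi,\underline v)\le\ell(x_0)$ for every $\pi\in\Pi(x_0)$.

Conversely, let $c_0<\ell(x_0)$, and choose $N$ with $c_0<B^N\underline v(x_0)$. Since $\underline v\le B\underline v$, Lemma 4.1 applies to $g_t=B^{\max\{N-t,0\}}\underline v$. It gives a plan with $A^n(\pi,\underline v)\ge c_0$ for all $n\ge N$. This proves Assertion 2.

**Step 4: uniqueness.** By Steps 2 and 3, condition (4.3) states that $v_{\min}=v_{\max}$. If MC2 holds and $\underline v\le0\le\overline v$, the two formulas and monotonicity give $v_{\min}\le\underline v^*\le\overline v^*\le v_{\max}$. QED

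## I. Proof of Corollary 4.1.

The function $0$ is a subsolution and satisfies T1. Let $\Delta_n(\pi)$ be the $p$-th root of the expectation in (4.4). Then $\Delta_0(\pi)=\overline v(x_0)$ and

$$\Delta_{n+1}(\pi)=\beta(z_0)\,M[x\mapsto\Delta_n(\pi^x)](y_0).$$

We claim that $A^n(\pi,\overline v)\le A^n(\pi,0)+\Delta_n(\pi)$ for every plan. This is clear for $n=0$. Suppose that it holds for $n$. The functions involved are measurable and nonnegative, so Minkowski's inequality gives

$$A^{n+1}(\pi,\overline v)\le A\Big(z_0,\ M[x\mapsto A^n(\pi^x,0)](y_0)+M[x\mapsto\Delta_n(\pi^x)](y_0)\Big)\le A^{n+1}(\pi,0)+\Delta_{n+1}(\pi).$$

By (4.4), $\overline v$ satisfies T2, and Theorem 4.2 applies. QED
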